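# Convergence rates of penalized deep networks, and the cost of smoothness at origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convex and nonconvex weight penalties are used in deep learning, but convergence rates are known only for a few special choices. We determine the rate of every separable, nondecreasing penalty that grows at most quadratically. The setting is fixed-design least squares with $n$ observations and overparameterized ReLU networks of depth $L\gtrsim\log n$. The rate is governed by one explicit function of the penalty, the price $\pi(k)$ of $k$ free parameters. Up to powers of $L$, the estimator fits the noise if $\pi(n)<1$, and if $\pi(n)>1$ its worst-case risk on an $\alpha$-Hölder ball in dimension $d$ is $\min_k\{k^{-2\alpha/d}+\pi(k)\}$, capped at one. We then optimize over all such penalties whose curvature is at most $n^{\gamma L}$. The best exponent is a three-step staircase in $\gamma$, which reaches the minimax exponent exactly when $\gamma\ge 2\alpha/(2\alpha+d)$. Every point of the staircase is attained by a sum of at most three Gaussian penalties, which are smooth at origin. A single Gaussian penalty attains no polynomial rate, however it is tuned.

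## 1. Introduction

A common way to regularize a neural network is to add a penalty on each weight to the training loss. Besides Ridge and Lasso, the candidates include nonconvex functions such as SCAD (Fan and Li 2001), MCP (Zhang 2010), Laplace and arctan (Vettam and John 2022), all four of which are singular at origin. John, Vettam and Wu (2022) argued that deep learning has little use for this singularity, and proposed the Gaussian penalty
$$\mathcal P_\kappa(w)=1-e^{-\kappa w^2},$$
which is also known in sparse recovery as a smoothed $L_0$ function (Mohimani, Babaie-Zadeh and Jutten 2009). Their theory covers linear regression in fixed dimension, and their evidence for networks is empirical. They closed by suggesting that one tune over all penalty functions, or randomize the hyperparameter. This raises two questions. Which feature of a penalty determines the accuracy of a deep network? How much accuracy does smoothness at origin cost?

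Existing results treat one form of regularization at a time. Near-minimax rates are known under a sparsity constraint (Schmidt-Hieber 2020) and under a restriction on size (Kohler and Langer 2021). For weight decay they are known for shallow networks (Parhi and Nowak 2023) and parallel architectures (Zhang and Wang 2023). The capacity and function spaces of norm penalties have also been studied (Neyshabur, Tomioka and Srebro 2015; Ongie and Parhi 2026).

The closest work is that of Ohn and Kim (2022), who proved that the clipped $L_1$ penalty is adaptively near-minimax at depth $O(\log n)$. They require polynomial bounds on the width and the weights, and a clipping threshold below $\exp(-A\log^2n)$ for a large constant $A$. These conditions are sufficient ones. We know of no result that gives the rate of a general penalty, or the best rate in a class of penalties.

We answer both questions for global minimizers in networks of at least logarithmic depth. Proposition-1 reduces the analysis of a penalty to a minimization over five scalars, with matching upper and lower bounds on the risk. It needs no upper bound on the width or the weights. Proposition-2 shows that the best rate available with curvature $n^{\gamma L}$ is $n^{-r(\gamma)+o(1)}$, where
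$$r(\gamma)=\max\Big\{\min\Big(2\gamma,\frac{\alpha}{2\alpha+d}\Big),\ \min\Big(\frac{3\gamma}{2},\frac{4\alpha}{8\alpha+3d}\Big),\ \min\Big(\gamma,\frac{2\alpha}{2\alpha+d}\Big)\Big\}.\tag{1}$$
Optimal penalties are obtained by averaging the Gaussian penalty over two or three values of $\kappa$.

The main new step is a pruning argument (Lemma 1). It shows that no network can store information much more cheaply than a three-layer lookup table combined with a narrow amplifier. The two components themselves are known. Lookup tables whose size is the product of two widths appear in Yun, Sra and Jadbabaie (2019) and Daubechies et al. (2022). The observation that depth makes rescaling, and hence interpolation, cheap under weight decay appears in Jacot (2023) and Timor, Vardi and Shamir (2023). Our passage from covering numbers to an oracle inequality is standard (Barron, Birgé and Massart 1999).

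Section 2 sets up the model and defines the price function. Section 3 contains the two main propositions and their proofs. Section 4 applies them to particular penalties, and a short discussion ends the paper.

## 2. Background, notation, and the price function

Let $n=m^d$ and let $x_1,\dots,x_n$ be the points of the grid $\{0,1/m,\dots,(m-1)/m\}^d$. We observe
$$y_i=f(x_i)+e_i,$$
where $|f|\le1$ and the $e_i$ are independent standard normal variables. Functions are identified with their vectors of values on the grid. We write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. The event $\Omega=\{3/4\le\|e\|_n\le2\}$ has probability at least $1-2e^{-cn}$.

The Hölder ball $\mathcal H^\alpha$ consists of the functions on $[0,1]^d$ whose partial derivatives of order less than $\alpha$ are bounded by one, and whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one.

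A network of depth $L$ computes
$$f_\theta(x)=W_L\big(W_{L-1}\cdots(W_1x+b_1)_+\cdots+b_{L-1}\big)_++b_L .$$
The hidden widths are arbitrary integers, each at least $2n$. Multiplying each $W_l$ by $t_l>0$ and each $b_l$ by $t_1\cdots t_l$ multiplies $f_\theta$ by $t_1\cdots t_L$. We call this operation *rescaling*.

A penalty $\rho:[0,\infty)\to[0,\infty)$ is *admissible* if it is nondecreasing, $\rho(0)=0$, and
$$\rho(tw)\le t^2\rho(w)\qquad(t\ge1,\ w\ge0).\tag{2}$$
Examples are Ridge, Elastic Net, Bridge with exponent at most two, the Gaussian penalty, and all concave penalties, including $L_0$, Lasso, SCAD, MCP, Laplace and arctan. Nonnegative combinations of admissible penalties are admissible. Tuning parameters are absorbed in $\rho$, which may depend on $n$.

Let $\mathbb P(\theta)$ be the sum of $\rho(|w|)$ over all entries $w$ of $W_1,\dots,W_L$. Biases are not penalized. The estimator is $\hat f=f_{\hat\theta}$, where $\hat\theta$ is any measurable function of $y$ with
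$$\|y-f_{\hat\theta}\|_n^2+\mathbb P(\hat\theta)\le\inf_\theta\big\{\|y-f_\theta\|_n^2+\mathbb P(\theta)\big\}+\frac1n.\tag{3}$$
Its worst-case risk is $\mathcal R(\rho)=\sup_{f\in\mathcal H^\alpha}\mathbb E\|\hat f-f\|_n^2$. All our bounds hold for every choice of $\hat\theta$ in Eq. (3).

Throughout, $\alpha$ and $d$ are fixed, $n$ is sufficiently large, and
$$C_0\log n\le L\le\sqrt n,\qquad \ell=L^2\log^3n,\qquad k_0=n^{d/(2\alpha+d)},$$
where $C_0=C_0(\alpha,d)\ge1$ is fixed in Lemma 4. Constants $c,C>0$, and the threshold for $n$, do not depend on the penalty, the depth or the widths. We often use the fact that $n^{C/(L-3)}$ is bounded.

For $k\ge1$, the **price of $k$ parameters** is
$$\pi(k)=\inf\Big\{j\rho(w_1)+k\rho(w_2)+\frac kj\rho(w_3)+\rho(g):\ 1\le j\le k,\ \ w_1w_2w_3\,g^{L-3}\ge1\Big\},\tag{4}$$
where $j,w_1,w_2,w_3,g$ are positive reals. The first three terms are the penalties of three layers that store $k$ numbers. The last term pays for the remaining layers, which restore the scale of the output.

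**Remark 1.** The function $\pi$ is nondecreasing, since on passing to $k'<k$ we may replace $j$ by $\min(j,k')$. Keeping $j$ fixed shows that $\pi(k)/k$ is nonincreasing. Multiplying $\rho$ by a constant multiplies $\pi$ by that constant. Finally, $\pi(1)\ge\rho(1)$, because one of $w_1,w_2,w_3,g$ is at least one.

We use three published results.

**(F1)** A ReLU architecture with $p\ge2$ parameters and at most $L$ layers has pseudo-dimension at most $CpL\log p$ (Bartlett, Harvey, Liaw and Mehrabian 2019). On any $n$ points, a class of pseudo-dimension $V$ with values in an interval of length $B$ has a sup-norm $\epsilon$-cover of size at most $(1+nB/\epsilon)^V$ (Anthony and Bartlett 1999, Theorem 12.2).

**(F2)** The product of two numbers in $[0,1]$ is computed to accuracy $2^{-s}$, with output in $[0,1]$, by a network of width 6 and depth $O(s)$ with weights bounded by one (Schmidt-Hieber 2020, Lemma A.2, following Yarotsky 2017).

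**(F3)** If $M$ is an integer with $M^d\ge8$ and $M\le m/8$, then $\mathcal H^\alpha$ contains at least $2^{M^d/8}$ functions with $\|f\|_n\le CM^{-\alpha}$ and pairwise $\|\cdot\|_n$-distances at least $cM^{-\alpha}$. They are sums of disjoint bumps chosen by the Varshamov–Gilbert lemma. By Fano's inequality, every estimator has worst-case risk at least $cn^{-2\alpha/(2\alpha+d)}$ (Stone 1982; Tsybakov 2009, Chapter 2).

## 3. Convergence rate results for deep ReLU regression

Our first result gives the rate of an arbitrary admissible penalty. Put
$$\mathcal E(\rho)=\min\Big\{1,\ \min_{k=1,\dots,n}\big[k^{-2\alpha/d}+\pi(k)\big]\Big\}.$$

**Proposition-1:** *There are constants $c_0,C_1>0$, depending only on $d$, such that the following hold for every admissible $\rho$.*

*(a) If $\pi(n)\le c_0/L$, then $\|\hat f-f\|_n\ge1/2$ on $\Omega$, for every $f$.*

*(b) Whatever the value of $\pi(n)$, we have $\mathcal R(\rho)\ge c\,\ell^{-2\alpha/d}\,\mathcal E(\rho)$.*

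*(c) If $\pi(n)\ge C_1\ell$, then $\mathcal R(\rho)\le CL\,\mathcal E(\rho)$. Moreover, for every $f$,*
$$\mathbb E\|\hat f-f\|_n^2\le3\inf_\theta\big\{\|f_\theta-f\|_n^2+\mathbb P(\theta)\big\}+\frac{C\ell}{n}.\tag{5}$$

The proof uses five lemmas. The first two show that a network whose penalty is well below $\pi(k)$ has at most about $k$ effective parameters.

**Lemma 1.** *There is a numerical constant $c_1>0$ with the following property. Let $k\in\{1,\dots,n\}$ and $\mathbb P(\theta)<c_1\pi(k)$. Then $f_\theta$ is within $n^{-2}$, uniformly on $[0,1]^d$, of a depth-$L$ network with at most $CkL\log n$ nonzero weights. If $k=1$, that network is constant.*

**Proof:** Within each $W_l$, rank the entries $1,2,\dots$ by decreasing absolute value, breaking ties arbitrarily. Let $T(j)$ be the maximum over layers of the Euclidean norm of the entries of rank at least $j$. Thus $T(1)=\max_l\|W_l\|_F$. We first prove the Stechkin-type inequality
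$$j\,\rho\big(T(j)/\sqrt j\big)\le\mathbb P(\theta).\tag{6}$$
Assume $v=T(j)/\sqrt j>0$ and consider a layer attaining $T(j)$. If its entry of rank $j$ has absolute value at least $v$, then $j$ entries each cost at least $\rho(v)$. Otherwise Eq. (2) gives $\rho(|w|)\ge(w/v)^2\rho(v)$ for every entry of rank at least $j$, and these lower bounds sum to $j\rho(v)$.

Next, for $j=1,\dots,k$ and $j'=\lceil k/j\rceil$, we have
$$T(j)\,T(k)\,T(j')\,T(1)^{L-3}\le n^{-5}.\tag{7}$$
If this failed, then
$$w_1=T(j)/\sqrt j,\quad w_2=T(k)/\sqrt k,\quad w_3=T(j')/\sqrt{j'},\quad g=AT(1),$$
with $A=n^{7/(L-3)}\le e^{14}$, would be feasible in Eq. (4). Equations (2) and (6) would give $\pi(k)\le(3+A^2)\mathbb P(\theta)$. This is excluded by taking $c_1=1/(3+e^{28})$.

Define the *in-rank* of a hidden neuron as the smallest rank among its incoming weights, and its *out-rank* as the smallest rank among its outgoing weights. Give the inputs in-rank 1 and the output out-rank 1. Distinct neurons in a hidden layer have distinct in-ranks and distinct out-ranks. We delete the weight from $u$ to $v$ when
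$$\text{its rank is at least }k\quad\text{and}\quad\text{in-rank}(u)\cdot\text{out-rank}(v)\ge k .$$
All ranks refer to the original network. At most $k(1+\log k)$ pairs of positive integers have product below $k$. Hence at most $k+dk(1+\log k)$ weights survive in each layer, and none survive if $k=1$.

It remains to bound the error. Let $z_l(x)$ be the activation vector of hidden layer $l$ minus its value at $x=0$, and put $z_0(x)=x$. Then
$$z_l=\phi_l(W_lz_{l-1}),\qquad f_\theta=f_\theta(0)+W_Lz_{L-1},$$
where $\phi_l$ acts on each coordinate as a shifted ReLU, is 1-Lipschitz, and fixes zero. We hold the maps $\phi_l$ and the number $f_\theta(0)$ fixed during deletion, which amounts to adjusting the biases. Deletion never increases the Frobenius norm of a submatrix.

Within each layer, delete in $k$ batches. Batch $j$ contains the deleted weights whose source $u$ has $\min\{\text{in-rank}(u),k\}=j$. Its sources have in-rank at least $j$, and its targets have out-rank at least $j'$. For a batch in $W_l$ with $2\le l\le L-1$, the following bounds hold.

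- The part of $z_{l-1}$ indexed by the sources has norm at most $T(j)T(1)^{l-2}\sqrt d$.
- The batch has Frobenius norm at most $T(k)$.
- The change in $z_l$ is supported on the targets, whose columns in $W_{l+1}$ have Frobenius norm at most $T(j')$.
- The later layers enlarge the change by at most $T(1)^{L-l-1}$.

The output therefore changes by at most $\sqrt d$ times the left side of Eq. (7). In $W_1$ only the batch $j=1$ occurs, and in $W_L$ only $j=k$. In both cases the change is at most $\sqrt d\,T(k)^2T(1)^{L-2}$, which is the same expression. The total error is at most $Lk\sqrt d\,n^{-5}\le n^{-2}$. ∎

**Lemma 2.** *For $k=1,\dots,n$ there is a set $\mathcal G_k\subset\mathbb R^n$ with $\log|\mathcal G_k|\le C_2k\ell$, where $C_2=C_2(d)$, such that every $f_\theta$ with $\mathbb P(\theta)<c_1\pi(k)$ and $\|f_\theta\|_n\le\sqrt n$ is within $\|\cdot\|_n$-distance $2n^{-2}$ of $\mathcal G_k$.*

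**Proof:** Take the network from Lemma 1, which has at most $s=\lceil CkL\log n\rceil$ nonzero weights. Discard the hidden neurons that lie on no input-output path, absorbing constant ones into biases. What remains has at most $2s+1$ parameters and one of $e^{Cs\log n}$ graphs.

Since $|f_\theta(x_i)|\le n$, we may clip its output to $[-n,n]$. Clipping increases neither the error nor the pseudo-dimension. By (F1), the class of each graph has an $n^{-2}$-cover of log-cardinality at most $CsL\log^2n\le Ck\ell$. Let $\mathcal G_k$ be the union of these covers. ∎

The next two lemmas show conversely that a penalty of order $L\pi(k)$ pays for $k$ parameters.

**Lemma 3.** *Let $1\le j\le k\le n$, and let $v_t\in[0,n]$ be given for the integers $0\le t<k$. There is a network with three weight matrices, hidden widths at most $2\lceil j\rceil$ and $2\lceil k/j\rceil$, and weights bounded by $n^C$, which maps each $t$ to $v_t$.*

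**Proof:** Put $H=\lceil k/j\rceil$ and write $t=aH+i$, with $0\le a<\lceil j\rceil$ and $0\le i<H$. Pad the table with zeros if necessary. Let $c_{a,h}$ be the backward second differences of the sequence $v_{aH},\dots,v_{aH+H-1}$, extended by zero to the left, and let $c_{a,h}^\pm$ be their positive and negative parts. Then
$$v_{aH+i}=\sum_{h=0}^{H-1}c_{a,h}(i-h+1)_+=\sum_{h=0}^{H-1}\Big[\big(c_{a,h}^+(i-h+1)\big)_+-\big(c_{a,h}^-(i-h+1)\big)_+\Big].$$
Each of the $2H$ functions $t\mapsto c^\pm_{a,h}(i-h+1)$ is affine on every block $\{aH,\dots,aH+H-1\}$. On the integers it therefore equals a constant plus a linear combination of the hinges $(t-t')_+$, where $t'$ ranges over the block endpoints. These hinges form the first hidden layer, and the $2H$ displayed terms form the second. All coefficients are at most $n^C$, because the endpoints are integers and the function values are at most $Cn^2$ in absolute value. ∎

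**Lemma 4.** *(i) Every $y\in[-n/2,n/2]^n$ is interpolated by a network with $\mathbb P(\theta)\le CL\pi(n)+1/n$, where $C=C(d)$.*

*(ii) For $f\in\mathcal H^\alpha$ and $1\le k\le k_0$, there is a network with $\|f_\theta-f\|_n^2\le Ck^{-2\alpha/d}$ and $\mathbb P(\theta)\le CL\pi(k)+1/n$.*

**Proof:** Call a depth-$L$ network a *$(j,k)$-template* if it has the following two properties.

- Three of its weight matrices have at most $Cj$, $Ck$ and $Ck/j$ nonzero entries respectively, and each of the others has at most $C$.
- The entries of $W_l$ are bounded by numbers $B_l\ge1$ with $\prod_lB_l\le n^C$.

Take a feasible point in Eq. (4), and decrease $g$ until the constraint is an equality. Rescale the three special layers of a template by $w_1/B_l$, $w_2/B_l$ and $w_3/B_l$. Rescale the others by $Ag/B_l$, where $A=(\prod_lB_l)^{1/(L-3)}\in[1,C]$. The function is unchanged, and by Eq. (2) the new penalty is at most
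$$C\big[j\rho(w_1)+k\rho(w_2)+(k/j)\rho(w_3)+LA^2\rho(g)\big].$$
It thus suffices to build a template for every $j$. Unused layers can pass on a nonnegative number with a single weight equal to one.

(i) The linear function $t(x)=\sum_{i=1}^dm^ix^{(i)}$ enumerates the grid as $0,\dots,n-1$. Apply Lemma 3 to the values $y_i+n/2$, and subtract $n/2$ with the output bias. The widths are at most $2n$.

(ii) Let $M$ be the largest power of two with $M^d\le k$, and divide $[0,1)^d$ into cubes of side $1/M$. On each cube, $f$ is within $Ck^{-\alpha/d}$ of a Taylor polynomial of degree less than $\alpha$, whose monomial coefficients are bounded by $C$. Our network finds the cube, looks up the coefficients, and evaluates the polynomial. It carries $x$ along with $d$ extra weights per layer.

To find the cube, put $u=Mx^{(i)}+1/(2m)$ and $\tau(u)=\operatorname{dist}(u,\mathbb Z)$. On the grid, $\lfloor u\rfloor=\lfloor Mx^{(i)}\rfloor$ and $\tau(u)\ge1/(2m)$. On $[0,2M]$, the function $\tau$ is computed by the successive foldings $u\mapsto|u-M|,|u-M/2|,\dots,|u-1|$, followed by $u\mapsto\frac12-|u-\frac12|$ (compare Telgarsky 2016). These use only weights $\pm1$. Moreover,
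$$u-\lfloor u\rfloor=\tau(u)+\min\Big\{1-2\tau(u),\ 4m\big(\tfrac14-\tau(u+\tfrac14)\big)_+\Big\}.$$
Indeed, the second entry of the minimum vanishes if $u-\lfloor u\rfloor\le\frac12$. Otherwise it equals $4m\min\{\tau(u),\frac12-\tau(u)\}\ge1-2\tau(u)$. Hence the cube index $\sum_iM^{i-1}\lfloor Mx^{(i)}\rfloor$ is computed with bounded width and depth $O(\log n)$.

A bounded number of parallel copies of Lemma 3 return the coefficients, mapped affinely into $[0,1]$. Repeated use of (F2) evaluates the polynomial to accuracy $1/n$. We add a constant to make the result nonnegative, and remove it with the output bias.

The construction has width at most $Ck_0\le2n$ and depth at most $C_0\log n$, which defines $C_0$. A bounded number of its layers have weights up to $n^C$, and the others have bounded weights. After padding to depth $L$, it is a template. ∎

The last lemma says that a small fit never carries a large penalty.

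**Lemma 5.** *For every $y$, we have $\mathbb P(\hat\theta)\le6\|\hat f\|_n^2+2/n$.*

**Proof:** Write $F=\|\hat f\|_n^2$, $I=\langle y,\hat f\rangle_n$ and $R=\mathbb P(\hat\theta)$. Comparison with the zero network in Eq. (3) gives $F+R\le2I+1/n$. Rescaling every layer of $\hat\theta$ by $4^{1/L}$ produces $4\hat f$, with penalty at most $16^{1/L}R\le2R$. Comparison with this network gives $6I\le15F+R+1/n$. Together these give $3F+3R\le15F+R+4/n$. ∎

**Proof of Proposition-1:** (a) On $\Omega$ we have $\max_i|y_i|\le n/2$. Lemma 4(i) and Eq. (3) give
$$\|y-\hat f\|_n^2\le CL\pi(n)+2/n\le1/16$$
if $c_0$ is small enough. Hence $\|\hat f-f\|_n\ge\|e\|_n-1/4\ge1/2$.

(b) We first show, for $k\in\{1,\dots,n\}$, that
$$\pi(k)\ge k^{-2\alpha/d}\quad\Longrightarrow\quad\mathcal R(\rho)\ge c(k\ell)^{-2\alpha/d}.\tag{8}$$
Let $M$ be the least integer with $M^d\ge12C_2k\ell$. If $M^d>k_0$, the conclusion follows from the minimax bound in (F3). Otherwise $M\le m/8$ and $M^{-2\alpha}\ge1/n$. Take the family in (F3), and write its separation as $4\Delta=cM^{-\alpha}$.

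Suppose that for each member $f$ there is some $y$ with $\|\hat f-f\|_n\le\Delta$. For this $y$, Lemma 5 gives
$$\mathbb P(\hat\theta)\le CM^{-2\alpha}\le C\ell^{-2\alpha/d}\pi(k)<c_1\pi(k).$$
By Lemma 2, each member is within $\Delta+2n^{-2}<2\Delta$ of $\mathcal G_k$. Distinct members then have distinct nearest points in $\mathcal G_k$, so $(M^d/8)\log2\le C_2k\ell$. This contradicts the choice of $M$. Some member therefore has error greater than $\Delta$ for every $y$, which proves Eq. (8).

Now take the least $k$ satisfying the hypothesis of Eq. (8). If $k=1$, then $\mathcal E(\rho)\le k^{-2\alpha/d}$. If $k>1$, then $\mathcal E(\rho)\le2(k-1)^{-2\alpha/d}$. In both cases (b) follows. If there is no such $k$, then $\mathcal E(\rho)\le2n^{-2\alpha/d}$, and (b) follows from the minimax bound.

(c) Take $C_1=16(C_2+1)/c_1$ and $R_k=c_1C_1\ell k/n$. By Remark 1, $R_k\le c_1\pi(k)$ for $k\le n$. For a fixed $u\in\mathbb R^n$, Chernoff's bound gives
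$$\Pr\big(2\langle e,u\rangle_n>\tfrac14\|u\|_n^2+t\big)\le e^{-nt/8}.$$
Fix $\theta$. Apply this bound to $u=f-f_\theta$ with $t=R_1$. Apply it also to $u=v-f$ with $t=R_k/2$, for all $k\le n$ and $v\in\mathcal G_k$. Since $|\mathcal G_k|e^{-nR_k/16}\le e^{-k\ell}$, with probability at least $1-3n^{-2}$ none of these deviations occurs and $\Omega$ holds.

Comparison with the zero network always gives
$$\|\hat f-f\|_n\le2\|e\|_n+2.\tag{9}$$
On $\Omega$ it also gives $\|\hat f\|_n\le7$ and $\mathbb P(\hat\theta)\le10<R_n$. Let $k\ge1$ be least with $\mathbb P(\hat\theta)<R_k$, so that $R_k\le\mathbb P(\hat\theta)+R_1$. Approximating $\hat f$ by a point of $\mathcal G_k$, we obtain on the above event
$$2\langle e,\hat f-f\rangle_n\le\tfrac12\|\hat f-f\|_n^2+\tfrac12\mathbb P(\hat\theta)+R_1 .$$
Equation (3) implies
$$\|\hat f-f\|_n^2+\mathbb P(\hat\theta)\le\|f_\theta-f\|_n^2+\mathbb P(\theta)+2\langle e,\hat f-f\rangle_n+2\langle e,f-f_\theta\rangle_n+\frac1n .$$
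Hence $\|\hat f-f\|_n^2\le\frac52\|f_\theta-f\|_n^2+2\mathbb P(\theta)+C\ell/n$ on that event. Its complement contributes at most $C/n$ to the expectation, by Eq. (9) and the Cauchy–Schwarz inequality. This proves Eq. (5).

If $\mathcal E(\rho)=1$, the bound on $\mathcal R(\rho)$ follows from Eq. (9). Otherwise $\mathcal E(\rho)\ge\pi(1)\ge C_1\ell/n$. Since $\pi$ is nondecreasing and $\pi(k)\ge k/n$ for $k\le n$, restricting the minimum in $\mathcal E(\rho)$ to $k\le k_0$ changes it by at most a constant factor. Inserting the network of Lemma 4(ii) into Eq. (5) finishes the proof. ∎

**Remark 2.** Since $\ell\le L^5$, parts (b) and (c) match up to powers of the depth. The same is true of the thresholds in (a) and (c). At polylogarithmic depth the rate is therefore determined, up to logarithms, for every multiple $\lambda\rho$ of every admissible penalty. The only exception is a window of $\lambda$ with polylogarithmic ratio, in which overfitting sets in.

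We next tune over all penalties of a given smoothness. Write
$$r_1=\frac{\alpha}{2\alpha+d},\qquad r_2=\frac{4\alpha}{8\alpha+3d},\qquad r_3=\frac{2\alpha}{2\alpha+d},$$
so that $r_1<r_2<r_3$. The lower bound below also allows a singularity at origin on the corresponding scale.

**Proposition-2:** *Fix $\gamma>0$, let $L=n^{o(1)}$ and $K=n^{\gamma L}$, and let $r(\gamma)$ be given by Eq. (1).*

*(a) Every sequence of admissible penalties with $\rho(w)\le\sqrt K\,w+Kw^2$ has $\mathcal R(\rho)\ge n^{-r(\gamma)-o(1)}$.*

*(b) There is a positive combination $\rho$ of at most three Gaussian penalties with $\rho(w)\le Kw^2$, $|\rho''|\le2K$ and $\mathcal R(\rho)\le n^{-r(\gamma)+o(1)}$.*

**Proof:** For $r>0$ put $\beta=rd/(2\alpha)$. Then
$$r\le r_1\iff r+\beta\le\tfrac12,\qquad r\le r_2\iff2r+\tfrac32\beta\le1,\qquad r\le r_3\iff r+\beta\le1.\tag{10}$$

(a) Suppose that $\mathcal R(\rho)\le n^{-r}$ along a subsequence. We must show $r\le r(\gamma)$. By (F3), $r\le r_3$. By Proposition-1(a), $\pi(n)>c_0/L$. By Proposition-1(b), there is a $k\ge n^{\beta-o(1)}$ with $\pi(k)\le n^{-r+o(1)}$.

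Choose a nearly optimal point in Eq. (4) for this $k$. By symmetry we may assume $j\ge\sqrt k$. Replace $g$ by $\max(w_1,w_2,w_3,g)$. Then
$$\rho(w_1)\le n^{-r-\beta/2+o(1)},\qquad\rho(w_2)\le n^{-r-\beta+o(1)},\qquad\rho(g)\le n^{-r+o(1)},$$
$$g\ge1,\qquad w_2\,g^{L-1}\ge1,\qquad w_1w_2\,g^{L-2}\ge1.\tag{11}$$
Fix $r'\in(0,r)$ and put $h=gn^{r'/2}$ and $\varepsilon=K^{-1/2}n^{-2}$. Then $\rho(h)\le n^{r'-r+o(1)}$ and $n\rho(\varepsilon)\le2/n$.

Since $\pi(n)\ge n^{-o(1)}$, any candidate for $\pi(n)$ whose cost is polynomially small must violate the product constraint in Eq. (4). We test three candidates.

*First,* take $(\varepsilon,\varepsilon,h,h)$ with $j=n$. Its cost is polynomially small, so
$$\varepsilon^2h^{L-2}<1.\tag{12}$$
Thus $gn^{r'/2}\le n^{\gamma+o(1)}$. This gives $r'\le2\gamma$ and $g\le n^{O(1)}$.

*Second,* suppose $r>r_1$, and take $(w_2,\varepsilon,w_2,h)$ with $j=\sqrt n$. Its cost is polynomially small by Eq. (10), so $w_2^2\varepsilon h^{L-3}<1$. Multiplying this by Eq. (12) and using Eq. (11), we get
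$$n^{r'(L-5/2)}<g^3\varepsilon^{-3}\le n^{3\gamma L/2+O(1)}.$$
Hence $r'\le3\gamma/2$.

*Third,* suppose $r>r_2$. By Eq. (10) there is a $\nu\in[0,1]$ with $\nu<r+\beta/2$ and $1-\nu<r+\beta$. Take $(w_1,\varepsilon,w_2,h)$ with $j=n^\nu$. Its cost is polynomially small, so $w_1w_2\varepsilon h^{L-3}<1$. By Eq. (11),
$$n^{r'(L-3)/2}<g/\varepsilon\le n^{\gamma L/2+O(1)}.$$
Hence $r'\le\gamma$.

Let $r'\uparrow r$. According as $r$ lies in $(0,r_1]$, $(r_1,r_2]$ or $(r_2,r_3]$, it is bounded by the first, second or third term of Eq. (1).

(b) We attain the three terms of Eq. (1) separately, with the penalties $\rho_0$ in Table 1. In case II we put $\nu=r+\beta/2$, which is at most $1/2$ by Eq. (10).

**Table 1. Optimal penalties, up to the factor $2C_1\ell$**

| Case | $r$ | $\mu$ | $\kappa$ | $\rho_0$ |
|---|---|---|---|---|
| I | $\min(2\gamma,r_1)$ | $n^{-r}$ | $\mu^{-L/2}$ | $\mathcal P_\mu+n^{-1/2}\mathcal P_\kappa$ |
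| II | $\min(3\gamma/2,r_2)$ | $n^{-4r/3}$ | $\mu^{-L/2}$ | $\mathcal P_\mu+n^{-\nu}\mathcal P_{\sqrt\kappa}+n^{\nu-1}\mathcal P_\kappa$ |
| III | $\min(\gamma,r_3)$ | $n^{-r}$ | $\mu^{-L}$ | $\mathcal P_\mu+n^{-1}\mathcal P_\kappa$ |

Let $\rho=2C_1\ell\rho_0$. In each case $\kappa\le K$. Since $\mathcal P_t(w)\le tw^2$, $|\mathcal P_t''|\le2t$ and $\ell=n^{o(1)}$, the stated bounds on $\rho$ and $\rho''$ hold. Let $\pi_0$ be the price function of $\rho_0$, and let $k=\lceil n^\beta\rceil$. By Proposition-1(c), it suffices to prove
$$\pi_0(n)\ge\tfrac12\qquad\text{and}\qquad\pi_0(k)\le Cn^{-r}.$$

Consider a candidate for $\pi_0(n)$ with cost below $1/2$. Note that $\mathcal P_t(w)<1/2$ implies $w<t^{-1/2}$. So each of $w_1,w_2,w_3,g$ is below $\mu^{-1/2}$, and $w_2<\kappa^{-1/2}$. In case III this already gives
$$w_1w_2w_3g^{L-3}<\kappa^{-1/2}\mu^{-(L-1)/2}<1.$$

In case I, one of $j,n/j$ is at least $\sqrt n$, so one of $w_1,w_3$ is below $\kappa^{-1/2}$. The same conclusion holds in case II if $\max(j,n/j)\ge n^{1-\nu}$. Otherwise both $j$ and $n/j$ exceed $n^\nu$, and both $w_1$ and $w_3$ are below $\kappa^{-1/4}$. In all these situations $w_1w_3<\kappa^{-1/2}\mu^{-1/2}$, so
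$$w_1w_2w_3g^{L-3}<\kappa^{-1}\mu^{-(L-2)/2}<1.$$
The candidate is therefore never feasible, and $\pi_0(n)\ge1/2$.

To bound $\pi_0(k)$ in cases I and III, take $j=1$, $w_1=w_2=w_3=1/n$ and $g=n^{3/(L-3)}\le C$. The cost is at most $C(\mu+kn^{-1/2})$ in case I and $C(\mu+k/n)$ in case III. Each is at most $Cn^{-r}$ by Eq. (10).

In case II, take
$$j=\sqrt k,\qquad w_1=w_3=1/n,\qquad w_2=\kappa^{-1/4}/n,\qquad g=(n^3\kappa^{1/4})^{1/(L-3)}\le C\mu^{-1/8}.$$
Then $\mathcal P_{\sqrt\kappa}(w_2)\le n^{-2}$, and
$$\sqrt k\,\rho_0(1/n)\le Cn^{\beta/2-\nu},\qquad k\rho_0(w_2)\le Cn^{\beta+\nu-1},\qquad\rho_0(g)\le C\mu^{3/4}+2n^{-\nu}.$$
Each is at most $Cn^{-r}$, by the definitions of $\mu$ and $\nu$ and by Eq. (10). ∎

**Remark 3.** Table 2 lists the six phases of Eq. (1). On two intervals below the minimax threshold, additional curvature does not improve the exponent. The slope drops after each of them because a further way of memorizing noise becomes affordable. These are the second and third candidates in the proof of part (a).

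**Table 2. Best exponent for curvature $n^{\gamma L}$**

| $\gamma$ | $(0,\frac{r_1}2]$ | $[\frac{r_1}2,\frac{2r_1}3]$ | $[\frac{2r_1}3,\frac{2r_2}3]$ | $[\frac{2r_2}3,r_2]$ | $[r_2,r_3]$ | $[r_3,\infty)$ |
|---|---|---|---|---|---|---|
| $r(\gamma)$ | $2\gamma$ | $r_1$ | $3\gamma/2$ | $r_2$ | $\gamma$ | $r_3$ |

Since $r(\gamma)\to0$ as $\gamma\to0$, any polynomial rate requires $\log K\gtrsim L\log n$. At depth $L\asymp\log n$ this is the order $\log^2n$ imposed on the logarithm of the inverse clipping threshold by Ohn and Kim (2022). Among admissible penalties, a condition of that order cannot be avoided.

## 4. Case studies: Standard penalties and sums of Gaussian penalties

### Standard penalties

The penalties in common use charge about as much for one parameter as for $n$. As a result they must either suppress a weak signal or fit the noise.

**Proposition-3:** *Consider Ridge, Lasso, Elastic Net, SCAD, MCP, Laplace, arctan and the Gaussian penalty. There is a linear function $f\in\mathcal H^\alpha$ such that, on $\Omega$,*
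$$\|\hat f-f\|_n^2\ge c/L$$
*simultaneously for all these penalties and all values of their tuning parameters. In particular, the bound holds under data-dependent tuning.*

**Proof:** We first show that $\pi(n)\le C\pi(1)$. If $\rho(1/n)\le C\rho(1)/n$, take $j=n$, $w_1=w_2=1/n$ and $w_3=g=n^{2/(L-2)}$ in Eq. (4). This gives $\pi(n)\le C\rho(1)\le C\pi(1)$, and covers the three convex penalties.

Each of the other five is within a numerical factor of $A\min\{1,(w/s)^q\}$, for some $A,s$ and $q\in\{1,2\}$. If $s\ge1$, the preceding argument applies. If $s<1$, let $w_1=w_2\to0$ and $w_3=g\to\infty$ along the constraint. This gives $\pi(n)\le2\sup\rho\le C\rho(1)\le C\pi(1)$.

Now let $f(x)=tx^{(1)}$, where $t^2=c_2/L$ and $c_2$ is a small constant. Its $\|\cdot\|_n$-distance from the constants is at least $t/4$. Suppose that $\|\hat f-f\|_n\le t/8$. Then $\hat f$ is not within $n^{-2}$ of a constant, so Lemmas 1 and 5 give
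$$c_1\pi(1)\le\mathbb P(\hat\theta)\le8t^2+2/n.$$
Hence $\pi(n)\le c_0/L$ if $c_2$ is small enough. Proposition-1(a) then gives $\|\hat f-f\|_n\ge1/2$ on $\Omega$, a contradiction. ∎

### Sums of Gaussian penalties

A second value of $\kappa$ changes the conclusion. Consider the bounded, analytic penalty
$$\rho_*=2C_1\ell\,\big(\mathcal P_{1/n}+n^{-1}\mathcal P_{n^L}\big),$$
which does not involve $\alpha$. The argument for case III, with $\mu=1/n$, gives $\pi(n)\ge C_1\ell$. Taking $w_1=w_2=w_3=g=1$ in Eq. (4) gives $\pi(k)\le C\ell k/n$. By Proposition-1(c),
$$\mathcal R(\rho_*)\le CL\ell\;n^{-2\alpha/(2\alpha+d)}.$$
With $L=\lceil\log^2n\rceil$, this one estimator is minimax up to logarithms on every Hölder ball, at every width from $2n$ upward.

The two components of $\rho_*$ have different tasks. The narrow Gaussian counts the weights that matter. The wide one prevents a few large weights from amplifying those that escape the count. By Proposition-3, neither works alone.

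## Conclusions and brief discussion

For overparameterized ReLU networks of at least logarithmic depth, the rate of an admissible penalty is determined by its price function, up to powers of the depth. Singularity at origin is not needed for optimal rates, which supports the premise of John, Vettam and Wu (2022). What is needed is a nearly flat region extending over many orders of magnitude of the weights. Limiting the curvature shortens this region, and Eq. (1) gives the resulting exponent exactly. The optimal penalties are multiples of the average of $\mathcal P_\kappa$ over a random $\kappa$, so they have the form that those authors' proposal of randomized hyperparameters would produce on average.

The results concern near-global minimizers of the penalized criterion and error at the design points. They do not describe early-stopped gradient descent at a small fixed depth, and so they do not conflict with the experiments of John, Vettam and Wu. We have not shown that the minimizers can be computed efficiently. It also remains open whether a network in the overfitting regime of Proposition-1(a) can be accurate away from the design points.

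## References

Anthony, M., Bartlett, P.L. (1999). Neural Network Learning: Theoretical Foundations. Cambridge University Press.

Barron, A., Birgé, L., Massart, P. (1999). Risk bounds for model selection via penalization. Probability Theory and Related Fields, 113: 301–413.

Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. Journal of Machine Learning Research, 20(63): 1–17.

Daubechies, I., DeVore, R., Foucart, S., Hanin, B., Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. Constructive Approximation, 55: 127–172.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association, 96: 1348–1360.

Jacot, A. (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR. arXiv:2209.15055.

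John, M., Vettam, S., Wu, Y. (2022). A novel nonconvex, smooth-at-origin penalty for statistical learning. arXiv:2204.03123.

Kohler, M., Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. Annals of Statistics, 49: 2231–2249.

Mohimani, H., Babaie-Zadeh, M., Jutten, C. (2009). A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm. IEEE Transactions on Signal Processing, 57: 289–301.

Neyshabur, B., Tomioka, R., Srebro, N. (2015). Norm-based capacity control in neural networks. COLT. arXiv:1503.00036.

Ohn, I., Kim, Y. (2022). Nonconvex sparse regularization for deep neural networks and its optimality. Neural Computation, 34: 476–517.

Ongie, G., Parhi, R. (2026). Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

Parhi, R., Nowak, R.D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. IEEE Transactions on Information Theory, 69: 1125–1140.

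Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. Annals of Statistics, 48: 1875–1897.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. Annals of Statistics, 10: 1040–1053.

Telgarsky, M. (2016). Benefits of depth in neural networks. COLT.

Timor, N., Vardi, G., Shamir, O. (2023). Implicit regularization towards rank minimization in ReLU networks. ALT.

Tsybakov, A.B. (2009). Introduction to Nonparametric Estimation. Springer, New York.

Vettam, S., John, M. (2022). On two recent nonconvex penalties for regularization in machine learning. Results in Applied Mathematics, 14: 100256.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. Neural Networks, 94: 103–114.

Yun, C., Sra, S., Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. NeurIPS.

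Zhang, C.H. (2010). Nearly unbiased variable selection under minimax concave penalty. Annals of Statistics, 38: 894–942.

Zhang, K., Wang, Y.-X. (2023). Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? ICLR. arXiv:2204.09664.
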